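# Law-Invariant Convex Duality in Bochner Spaces and K-Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $E$ be a nonzero Banach space and $1\le p\le\infty$. We consider proper convex functions on $L^p([0,1);E)$ that depend only on the law of their argument. We require that the domain contain a closed convex law-invariant set whose differences generate all centered random vectors, and that the restriction to the constants have only continuous affine minorants. Neither monotonicity nor semicontinuity is assumed. We prove that the algebraic constraint qualification gives Fenchel duality with continuous multipliers, for every such function and every proper convex partner, if and only if $p>1$ and the bounded quasi-linear functionals on $E$ are uniformly close to linear ones. When $E$ has the bounded approximation property, the last condition means that $E$ is a K-space in the sense of Kalton. It holds for Hilbert spaces and for $C[0,1]$, and fails for $\ell_1$. The same conditions on $p$ and $E$ characterize the validity of Jensen's inequality for all real-valued law-invariant convex functions. They also characterize when every centered random vector is a sum of seven differences of identically distributed ones.

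**Keywords** Duality · Constraint qualification · Law invariance · Quasi-linear functional · K-space

**Mathematics Subject Classification (2020)** 90C48 · 46N10 · 46B20 · 60B11

## 1 Preliminaries

Let $X$ be a real Banach space with algebraic dual $X'$ and topological dual $X^*$. For $f:X\to\overline{\mathbb R}$ we write
$$f^\#(\varphi):=\sup_{x\in X}\{\varphi(x)-f(x)\},\qquad \varphi\in X',$$
and denote by $f^*$ the restriction of $f^\#$ to $X^*$. Thus $\operatorname{dom}f^\#$ consists of the linear parts, continuous or not, of the affine minorants of $f$. We use three results of Luc and Volle ([15], Lemma 3, Lemma 4 and Theorem 1).

**Lemma 1**

(a) *A convex function $f:X\to\mathbb R$ has a subgradient in $X'$ at every point.*

(b) *Let $f,g$ be proper convex, let $\mathbb R_+(\operatorname{dom}f-\operatorname{dom}g)$ be a linear subspace, and let $\operatorname{dom}f^\#\subseteq X^*$. Then*
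$$(f+g)^*(x^*)=\min_{z^*\in X^*}\big(f^*(z^*)+g^*(x^*-z^*)\big)\quad\text{for all }x^*\in X^*.\tag{1}$$

(c) *Let $\mathcal S$ be a nonempty set and $F:\mathcal S\times X\to\mathbb R\cup\{+\infty\}$. If $v:=\inf_{s\in\mathcal S}F(s,\cdot)$ is convex and $\mathbb R_+\operatorname{dom}v$ is a linear subspace, then $v(0)=-v^\#(\psi)<+\infty$ for some $\psi\in X'$.*

From now on $\Omega=[0,1)$ carries the Lebesgue measure $P$, $(E,|\cdot|)$ is a nonzero real Banach space, and
$$X:=L^p(\Omega;E),\qquad 1\le p\le\infty,$$
with norm $\|\cdot\|$. Random vectors are strongly measurable, so countably many of them take their values, almost surely, in one separable closed subspace. We identify $E$ with the constants and put $X_0:=\{x\in X:\mathbb Ex=0\}$.

We write $x\sim y$ when $x$ and $y$ have the same law. A function $f$ is *law-invariant* if $x\sim y$ implies $f(x)=f(y)$, and a set is law-invariant if its indicator function is. Let
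$$Z:=\Big\{\sum_{i=1}^m(u_i-v_i):\ m\ge1,\ u_i,v_i\in X,\ u_i\sim v_i\Big\}.$$
This is a linear subspace of $X_0$. A linear functional is law-invariant exactly when it vanishes on $Z$.

Two standard facts will be used. First, every Borel probability on a Polish space is the law of a map defined on $\Omega$. So a countable family of random vectors on any probability space has a copy on $\Omega$ with the same joint law. In particular, a law-invariant convex function can be evaluated at $L^p$ random vectors on other probability spaces, and it remains convex there.

Second,
$$x\sim y\ \Longrightarrow\ x\circ\theta=y\circ\theta'\ \text{ for some measure-preserving }\theta,\theta':\Omega\to\Omega.\tag{2}$$
To see this, glue the laws of $(\omega,x(\omega))$ and $(\omega,y(\omega))$ along their common second marginal, and realize the result on $\Omega$. Measure-preserving maps are not assumed invertible.

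An *average* is a convex combination of operators $x\mapsto x\circ\theta$ with $\theta$ measure-preserving. A product of averages is an average. For $\varepsilon>0$ set $B_\varepsilon:=\{w-w':w\sim w',\ \|w\|\le\varepsilon\}$.

**Lemma 2** *Let $u_i\sim v_i$, $1\le i\le m$, be elements of $X_0$ and let $\varepsilon>0$. There is an average $M$ such that, for all $i$,*
$$\|Mu_i\|\le2\varepsilon\quad\text{and}\quad M(u_i-v_i)\in\operatorname{conv}B_\varepsilon+B_\varepsilon.$$

*Proof* Take independent uniformly distributed maps $\theta_j:\Omega\to\Omega$ and put $M_nx=\frac1n\sum_{j\le n}x\circ\theta_j$. Then $M_nu_i\sim M_nv_i$. Moreover, $M_nu_i\to0$ in $L^r$ for each finite $r\in[1,p]$. Indeed, this holds for centered simple functions by the law of large numbers, and it extends by density because the $M_n$ are contractions. If $p<\infty$, take $M=M_n$ with $n$ large.

Let $p=\infty$ and fix a positive integer $k\ge\max_i\|u_i\|/\varepsilon$. For large $n$, all the vectors $M_nu_i,M_nv_i$ have norm at most $\varepsilon$ outside one set $A$ of measure $1/k$. Write
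$$M_nu_i=s_i+w_i,\qquad M_nv_i=s_i'+w_i',$$
where $s_i,s_i'$ retain the values of norm at most $\varepsilon$ and are zero elsewhere. Then $s_i\sim s_i'$ and $w_i\sim w_i'$, and the last two vectors vanish outside $A$.

Choose measure-preserving $T_1,\dots,T_k$ with the sets $T_j^{-1}(A)$ disjoint, and put $M'x=\frac1k\sum_jx\circ T_j$. Then $M'(s_i-s_i')\in\operatorname{conv}B_\varepsilon$. By disjointness, $M'w_i\sim M'w_i'$ and $\|M'w_i\|\le\varepsilon$. Hence $M=M'M_n$ has the required properties. □

For a real function $q$ on a vector space put
$$\Delta q(a,b):=q(a+b)-q(a)-q(b).$$
Let $\mathcal H$ be the space of functions $q:E\to\mathbb R$ such that $q(ta)=tq(a)$ for all real $t$ and $\|q\|:=\sup_{|a|\le1}|q(a)|<\infty$. These are the *bounded quasi-linear functionals*. Their defect of additivity is $\|\Delta q\|:=\sup\{|\Delta q(a,b)|:|a|+|b|=1\}$. We define
$$\kappa(E):=\inf\{\kappa\ge0:\ \operatorname{dist}(q,E^*)\le\kappa\|\Delta q\|\ \text{ for all }q\in\mathcal H\}\in[0,\infty].$$
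This is the constant $K_0(E,\mathbb R)$ of Cabello Sánchez and Castillo [5].

The space $E$ is a *K-space* if every homogeneous $q$ with $\|\Delta q\|<\infty$, bounded or not, differs from a linear functional by an element of $\mathcal H$. The following facts are known.

- a) Every K-space has $\kappa(E)<\infty$ ([11], Proposition 3.3). The converse holds if $E$ has the bounded approximation property ([5], Theorem 3).
- b) Spaces of nontrivial type are K-spaces ([11], Theorem 2.6). They include Hilbert spaces and $L^r$ for $1<r<\infty$.
- c) The $\mathcal L_\infty$-spaces are K-spaces ([13], Theorem 6.5). They include $c_0$, $L^\infty$, and $C(T)$ for $T$ compact.
- d) One has $\kappa(\ell_1)=\infty$ ([11, 16]; see also Example 2). Composing with a projection, one obtains $\kappa(E)=\infty$ whenever $E$ contains a complemented copy of $\ell_1$, for instance when $E=L^1[0,1]$.

In [15] the inclusion $\operatorname{dom}f^\#\subseteq X^*$, which turns algebraic duality into topological duality, is derived from monotonicity. Our aim is to decide when law invariance can take the place of order. Section 2 shows that, under a condition on the domain, every element of $\operatorname{dom}f^\#$ is the sum of a continuous functional and a law-invariant one. Section 3 proves that $Z=X_0$ exactly when $p>1$ and $\kappa(E)<\infty$. Section 4 combines these results into the characterization of duality, Theorem 3.

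## 2 Affine Minorants of Law-Invariant Functions

In this section $E$ and $p$ are arbitrary, and $f:X\to\mathbb R\cup\{+\infty\}$ is proper, convex and law-invariant. We assume:

(D) *The set $\operatorname{dom}f$ contains a closed convex law-invariant set $D$ such that $X_0\subseteq\mathbb R_+(D-D)$.*

No bound or regularity is imposed on the values of $f$, and its domain may have empty core. Condition (D) holds in each of the following cases:

- $f$ is real-valued;
- $E$ is a Banach lattice and $f$ is finite on the positive cone of $X$;
- $E=\mathbb R$ and $f$ is finite on the probability densities in $X$.

We may assume that $D$ is bounded. Indeed, fix $d_0\in D$ and intersect $D$ with the closed ball of radius $\|d_0\|+1$ about the origin. Contracting $D$ towards $d_0$ shows that $\mathbb R_+(D-D)$ is unchanged. We then have, for some $\rho>0$,
$$z\in X_0,\ \|z\|\le\rho\ \Longrightarrow\ z\in D-D.\tag{3}$$
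To prove this, note that $G=(D-D)\cap X_0$ is convex, symmetric and absorbing in $X_0$. By Baire's theorem its closure contains a closed ball of $X_0$ of radius $2\rho$ about the origin. Successive approximation writes each $z$ as in (3) in the form $\sum_{n\ge1}2^{-n}g_n$ with $g_n\in G$. This sum lies in $D-D$ because $D$ is bounded, closed and convex.

**Lemma 3** *Let $\varphi\in\operatorname{dom}f^\#$ and let $T$ be a measure-preserving involution of $\Omega$. Then $\varphi$ is continuous on $\{z\in X:z\circ T=-z\}$.*

*Proof* Otherwise there are $z_n$, $n\ge1$, with $z_n\circ T=-z_n$, $\|z_n\|\le\rho$ and $\varphi(z_n)\ge4^n$. They are centered, so (3) gives $z_n=a_n-b_n$ with $a_n,b_n\in D$. Put
$$d_n=\tfrac12(a_n+b_n\circ T)\in D,\qquad s_n=\tfrac12(d_n+d_n\circ T),\qquad w=\sum_n2^{-n}s_n.$$
Then $d_n=s_n+z_n/2$, $d_n\circ T=s_n-z_n/2$ and $w\circ T=w$.

On $\Omega\times\{-1,1\}^{\mathbb N}$, with independent fair signs $\epsilon_k$, define
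$$u(\omega,\epsilon)=\sum_k2^{-k}\big(s_k(\omega)+\tfrac12\epsilon_kz_k(\omega)\big).$$
The expression in parentheses has the law of $d_k$. Hence a copy of $u$ belongs to $D$, and $f(u)<\infty$.

We have $u(\omega,-\epsilon)=u(T\omega,\epsilon)$. Conditioning on $\epsilon$, we see that $u$ has the same law as
$$u_n(\omega,\epsilon):=u(\omega,\epsilon_n\epsilon)=w+2^{-n-1}z_n+\epsilon_n\sum_{k\ne n}2^{-k-1}\epsilon_kz_k.$$
Changing the sign of $\epsilon_n$ preserves the law of $u_n$. Thus $w+2^{-n-1}z_n$ is the midpoint of two vectors with the law of $u$. By convexity,
$$\varphi(w)+2^{n-1}\le f(w+2^{-n-1}z_n)+f^\#(\varphi)\le f(u)+f^\#(\varphi)$$
for all $n$, which is impossible. □

A *compression of ratio* $s\in(0,1]$ is an operator $Sx=1_A\cdot(x\circ\alpha)$, where $P(A)=s$ and $\alpha:A\to\Omega$ satisfies $P(\alpha^{-1}(B))=sP(B)$ for all Borel sets $B$. We call $A$ its support. Ratios multiply under composition, and they add when compressions with disjoint supports are added. For an interval $I=[a,b)\subseteq\Omega$, let $S_I$ be the compression given by the increasing affine bijection $I\to\Omega$.

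**Lemma 4** *Let $\varphi\in\operatorname{dom}f^\#$ and let $S$ be a compression of ratio $1/m$, where $m\ge3$ is an integer. Then $\varphi-m\,\varphi S$ is continuous.*

*Proof* Write $\varphi_1\approx\varphi_2$ when $\varphi_1-\varphi_2\in X^*$. We first show that
$$\varphi S'\approx\varphi S''\quad\text{if the compressions }S',S''\text{ have the same ratio }s\le1/3.\tag{4}$$
By comparing both with a third compression, we may suppose that their supports $A',A''$ are disjoint. Let $\alpha',\alpha''$ be the associated maps. Choose a measure-preserving $\pi:\Omega\to\Omega$ equal to $s\alpha'$ on $A'$ and to $s+s\alpha''$ on $A''$. Then
$$S'x-S''x=\big(S_{[0,s)}x-S_{[s,2s)}x\big)\circ\pi.$$
The vector in parentheses changes sign under the involution that exchanges $[0,s)$ and $[s,2s)$ by translation. The functional $y\mapsto\varphi(y\circ\pi)$ belongs to $\operatorname{dom}f^\#$ by law invariance. Applying Lemma 3 to it gives (4).

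Now divide $\Omega$ into intervals $I_1,\dots,I_m$ of length $1/m$, and let $R_1,\dots,R_m$ be compressions of ratio $1/m^2$ with disjoint supports. By (4),
$$\varphi S_{I_j}\approx\varphi(R_1+\dots+R_m)\approx m\,\varphi SS_{I_j}.$$
Every $x$ can be written as $\sum_jS_{I_j}x_j$, with $x_j$ depending linearly and continuously on $x$. Summing over $j$ proves the lemma. □

**Lemma 5** *For each $\varphi\in\operatorname{dom}f^\#$ there is $C<\infty$ such that $|\varphi(x)-\varphi(y)|\le C\|x\|$ whenever $x\sim y$.*

*Proof* By (2) it suffices to bound $\varphi(x\circ\theta-x)$ uniformly over $\|x\|\le1$ and measure-preserving $\theta$. Constants cancel in this expression, so we may take $x\in X_0$.

Suppose there is no such bound. Choose disjoint intervals $I_n$ of length $3^{-n}$, $n\ge1$. By Lemma 4 there are $x_n\in X_0$ and measure-preserving $\theta_n$ with
$$\|x_n\|\le2^{-n},\qquad\big|\varphi\big(S_{I_n}(x_n\circ\theta_n-x_n)\big)\big|\ge n.$$
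For $J\subseteq\mathbb N$, let $\Theta_J$ act on $I_n$ as the rescaled copy of $\theta_n$ when $n\in J$, and as the identity elsewhere. The vector $u=\sum_nS_{I_n}x_n\in X_0$ satisfies
$$|\varphi(u\circ\Theta_{\{n\}})-\varphi(u)|\ge n.\tag{5}$$

On the other hand, for $d\in D$ and every $J$ we have $\varphi(d\circ\Theta_J)\le f(d)+f^\#(\varphi)$. The identity
$$d\circ\Theta_{\{n\}}+d\circ\Theta_{\mathbb N\setminus\{n\}}=d+d\circ\Theta_{\mathbb N}$$
then shows that the sequence $\varphi(d\circ\Theta_{\{n\}})$ is also bounded below. Since $u\in\mathbb R_+(D-D)$, this contradicts (5). □

**Theorem 1** *Let $f$ be proper, convex and law-invariant, and assume (D). Every $\varphi\in\operatorname{dom}f^\#$ has the form*
$$\varphi=x^*+\tau,$$
*where $x^*\in X^*$ and $\tau\in X'$ is law-invariant.*

*Proof* Let $z=\sum_{i=1}^m(u_i-v_i)$ with $u_i\sim v_i$. After subtracting expectations, we may assume $u_i,v_i\in X_0$. Take $M$ from Lemma 2. Lemma 5 gives
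$$|\varphi(z)-\varphi(Mz)|\le C\|z\|,\qquad|\varphi(Mz)|\le2mC\varepsilon.$$
Letting $\varepsilon\to0$, we obtain $|\varphi(z)|\le C\|z\|$ on $Z$. Let $x^*$ be a continuous extension of $\varphi|_Z$ to $X$. Then $\tau=\varphi-x^*$ vanishes on $Z$. □

**Corollary 1** *Let $x\in X$. Jensen's inequality $f(\mathbb Ex)\le f(x)$ holds for every law-invariant convex $f:X\to\mathbb R$ if and only if $x-\mathbb Ex\in Z$.*

*Proof* Put $z=x-\mathbb Ex$. If $z\notin Z$, a linear functional that vanishes on $Z$ and equals $-1$ at $z$ violates the inequality.

Let $z\in Z$. By Lemma 1(a) and Theorem 1, $f$ has a subgradient $x^*+\tau$ at $\mathbb Ex$. For every average $M$ we have $\tau(Mz)=\tau(z)=0$, and so
$$f(x)\ge f(Mx)\ge f(\mathbb Ex)+\langle x^*,Mz\rangle.$$
By Lemma 2, $\|Mz\|$ can be made arbitrarily small. □

*Remark 1* The proof of Lemma 5 is a gliding hump argument, a standard tool in automatic continuity [18]. Here only an upper bound on $\varphi$ is available, and it varies from one law to another. The random signs in Lemma 3 make a single law control the whole sequence $(z_n)$.

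## 3 Differences of Identically Distributed Random Vectors

We now determine $Z$. The symbol $c_p$ denotes a constant that depends only on $p$ and may change from line to line. We shall often use the identity
$$q(w_1+\dots+w_n)=\sum_{j=1}^nq(w_j)+\sum_{j=2}^n\Delta q(w_1+\dots+w_{j-1},w_j).\tag{6}$$

The first lemma treats vectors that are centered along each line through the origin.

**Lemma 6** *Let $p>1$. Let $\nu$ be a random vector with $|\nu|\le1$, and let $r\in L^p(\Omega;\mathbb R)$ satisfy $\mathbb E[r\mid\nu]=0$. Then*
$$r\nu\sim(u_1-v_1)+(u_2-v_2)$$
*for some $u_i\sim v_i$ in $X$ with $\|u_i\|\le c_p\|r\|_p$.*

*Proof* We may work on any probability space. Suppose first that $p<\infty$. Take an infinite supply of variables which, given $\nu$, are independent and have the conditional law of $r$. For $k\ge0$ let $A_k$ be the arithmetic mean of $2^k$ of them, with disjoint groups for different $k$. The Marcinkiewicz–Zygmund inequality, applied conditionally on $\nu$, gives
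$$\|A_k\|_p\le c_p2^{-k\gamma}\|r\|_p,\qquad\gamma=\min\{1/2,\,1-1/p\}>0.$$
Hence $W=\sum_{k\ge0}A_k$ converges in $L^p$, and $\|W\|_p\le c_p\|r\|_p$.

Construct $W'=\sum_kA_k'$ in the same way from unused variables, and let $r_0$ be one further variable. Since $(A_k+A_k')/2$ is a mean of $2^{k+1}$ variables, the sum $W''=r_0+(W+W')/2$ has the same conditional law as $W$. Thus $W\nu\sim W'\nu\sim W''\nu$ and
$$r\nu\sim r_0\nu=(W''\nu-W\nu)+\big(\tfrac12W\nu-\tfrac12W'\nu\big).$$

If $p=\infty$, normalize so that $|r|\le1$. Let $U$ be uniform on $[0,1)$ and independent of $(\nu,r)$. Put $L=\lfloor U+r\rfloor$ and $V=U+r-L$. Given $(\nu,r)$, the variable $V$ is uniform. It follows that $V\nu\sim U\nu$ and $\mathbb E[L\mid\nu]=0$. As $L\in\{-1,0,1\}$, we get $L\nu\sim-L\nu$. Finally,
$$r\nu=(V\nu-U\nu)+\big(\tfrac12L\nu-(-\tfrac12L\nu)\big).\qquad\square$$

**Lemma 7** *Let $(u_k,v_k)$ be finitely or countably many pairs of random vectors with $b:=\sum_k\mathbb E(|u_k|+|v_k|)<\infty$. There is a pair $(u,v)$ with $|u|+|v|=b$ almost surely such that*
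$$\sum_k\mathbb E\Delta q(u_k,v_k)=\mathbb E\Delta q(u,v)\quad\text{for all Borel }q\in\mathcal H.$$

*Proof* We may assume $b>0$. Let $\Lambda$ be the sum of the laws of the pairs. Then $b^{-1}(|a|+|a'|)\,\Lambda(da,da')$ is a probability measure. Let the law of $(u,v)$ be its image under $(a,a')\mapsto b(a,a')/(|a|+|a'|)$. The equality follows from the homogeneity of $\Delta q$. □

The next criterion is valid in every Banach space.

**Proposition 1** *Let $p>1$ and $x\in X_0$. Then $x\in Z$ if and only if there are bounded random vectors $u,v$ such that*
$$\mathbb Eq(x)=\mathbb E\Delta q(u,v)\quad\text{for all Borel }q\in\mathcal H.\tag{7}$$
*If (7) holds and $|u|+|v|\le b$, then $x=\sum_{i=1}^7(u_i-v_i)$ with $u_i\sim v_i$ and $\|u_i\|\le c_p\max\{\|x\|,b\}$.*

*Proof* If $x\in Z$, write
$$x=w_1+\dots+w_{2m},\qquad w_{2i-1}\sim-w_{2i}.\tag{8}$$
Since $q$ is odd, $\sum_j\mathbb Eq(w_j)=0$. Taking expectations in (6) and using Lemma 7, we obtain (7).

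Conversely, assume (7) and put $(x_1,x_2,x_3,x_4)=(x,u,v,-u-v)$. Let $S_1,\dots,S_4$ be the affine compressions onto the four quarters of $\Omega$, with indices read modulo $4$. Define
$$y_k=\sum_{j=1}^4S_{j+k}x_j,\qquad k=1,\dots,4.$$
These four vectors have the same law, their norm is at most $\max\{\|x\|,b\}$, and
$$y_1+y_2+y_3+y_4=\sum_jS_jx\sim x.$$
For every Borel $q\in\mathcal H$, (7) gives
$$\mathbb Eq(y_1)=\tfrac14\big(\mathbb Eq(x)-\mathbb E\Delta q(u,v)\big)=0.\tag{9}$$

Let $E_1$ be a separable closed subspace containing the values of $y_1$, and choose $\xi_n\in E^*$, $n\ge1$, separating its points. For $a\in E_1\setminus\{0\}$, let $r(a)=\pm|a|$ have the sign of the first nonzero $\xi_n(a)$, and put $\nu(a)=a/r(a)$. At all other points of $E$ put $r=0$ and $\nu=0$. Both maps are Borel. They satisfy $r(ta)=tr(a)$ and $\nu(ta)=\nu(a)$ for $t\ne0$.

Hence (9) applies to $q(a)=r(a)h(\nu(a))$ for every bounded Borel $h$. This says that $\mathbb E[r(y_1)\mid\nu(y_1)]=0$. By Lemma 6, the vector $y_1=r(y_1)\nu(y_1)$ has a copy $y$ which is a sum of two differences of identically distributed vectors of norm at most $c_p\|y_1\|$. The formula
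$$x=\Big(x-\sum_{k=1}^4y_k\Big)+\sum_{k=1}^4(y_k-y)+4y$$
now exhibits $1+4+2$ differences with the required bound. □

To solve (7), choose a subset $\Gamma$ of the unit sphere of $E$ containing exactly one point of each antipodal pair. For $a=t\gamma$ with $\gamma\in\Gamma$, let $[a]\in\ell_1(\Gamma)$ be $t$ times the unit vector at $\gamma$. The dual of $\ell_1(\Gamma)$ is $\mathcal H$, with $\langle q,[a]\rangle=q(a)$. Let
$$N:=\Big\{\mu\in\ell_1(\Gamma):\ \sum_\gamma\mu_\gamma\gamma=0\Big\}.$$
This is the kernel of a bounded operator onto $E$, so its annihilator is $E^*$. Consequently,
$$\|q|_N\|=\operatorname{dist}(q,E^*).\tag{10}$$

**Lemma 8** *Assume $\kappa(E)<\infty$. For each $\mu\in N$ there are sequences $(a_k)$, $(b_k)$ in $E$ with $\sum_k(|a_k|+|b_k|)\le(\kappa(E)+1)\|\mu\|$ and*
$$\langle q,\mu\rangle=\sum_k\Delta q(a_k,b_k)\quad\text{for all }q\in\mathcal H.$$

*Proof* Put $\Pi=\{(a,b):|a|+|b|=1\}$. Let $\Phi:\ell_1(\Pi)\to N$ be the bounded operator that sends the unit vector at $(a,b)$ to $[a+b]-[a]-[b]$. Every element of $N^*$ has the form $q|_N$, and $\|\Phi^*(q|_N)\|=\|\Delta q\|$. By (10),
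$$\|q|_N\|\le\kappa(E)\|\Phi^*(q|_N)\|.$$
By the dual form of the open mapping theorem, $\mu=\Phi\lambda$ for some $\lambda$ with $\|\lambda\|\le(\kappa(E)+1)\|\mu\|$. Multiply each pair in the support of $\lambda$ by its coefficient to obtain the pairs $(a_k,b_k)$. □

**Theorem 2**

(a) *If $p>1$ and $\kappa(E)<\infty$, then every $x\in X_0$ can be written as*
$$x=\sum_{i=1}^7(u_i-v_i),\qquad u_i\sim v_i,\qquad\|u_i\|\le c_p(1+\kappa(E))\|x\|.$$

(b) *If $Z=X_0$, then $p>1$ and $\kappa(E)<\infty$. If, moreover, every $x\in X_0$ is a sum of $m$ differences $u_i-v_i$ with $u_i\sim v_i$ and $\|u_i\|\le C\|x\|$, then $\kappa(E)\le4m^2C$.*

*Proof* (a) Put $r_0=x$. Choose centered simple random vectors $d_k$, $k\ge0$, so that the remainders $r_{k+1}=r_k-d_k$ satisfy $\|r_k\|_1\le2^{-k}\|x\|_1$. Then $\sum_k\|d_k\|_1\le3\|x\|_1$. For Borel $q\in\mathcal H$ we have $\mathbb Eq(r_k)\to0$, whence
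$$\mathbb Eq(x)=\sum_k\mathbb Eq(d_k)+\sum_k\mathbb E\Delta q(d_k,r_{k+1}).$$
The first sum is $\langle q,\mu\rangle$, where
$$\mu=\sum_k\sum_aP(d_k=a)[a]\in N,\qquad\|\mu\|\le3\|x\|_1.$$
Apply Lemma 8 to $\mu$ and regard the resulting pairs as constant random vectors. Lemma 7 then gives (7) with $|u|+|v|\le(3\kappa(E)+7)\|x\|_1$. Proposition 1 yields the decomposition.

(b) Let $\mu\in N$ have norm one, and let $x$ take the value $\operatorname{sign}(\mu_\gamma)\gamma$ with probability $|\mu_\gamma|$. Then $x\in X_0$, $\|x\|=1$, and $\mathbb Eq(x)=\langle q,\mu\rangle$ for all $q\in\mathcal H$. Write $x$ as in (8).

Since $q$ need not be measurable, we discretize. On a separable closed subspace containing the values of all the $w_j$, take a countably valued Borel map $\beta$ with $|\beta(a)-a|\le\varepsilon$. Set
$$\tilde w_{2i-1}=\beta(w_{2i-1}),\qquad\tilde w_{2i}=-\beta(-w_{2i}),\qquad\tilde w_{2m+1}=x-\sum_{j\le2m}\tilde w_j.$$
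These vectors are countably valued, $\tilde w_{2i-1}\sim-\tilde w_{2i}$, and $|\tilde w_{2m+1}|\le2m\varepsilon$. By (6),
$$|\langle q,\mu\rangle|\le2m\varepsilon\|q\|+2m\|\Delta q\|\sum_{j\le2m+1}\|\tilde w_j\|_1.$$
Letting $\varepsilon\to0$, we obtain
$$|\langle q,\mu\rangle|\le2m\|\Delta q\|\sum_{j\le2m}\|w_j\|_1.\tag{11}$$
So the functionals $q|_N$ with $\|\Delta q\|\le1$ are pointwise bounded on the Banach space $N$. The uniform boundedness principle and (10) give $\kappa(E)<\infty$. Under the additional hypothesis, (11) gives $\kappa(E)\le4m^2C$.

It remains to exclude $p=1$. Let $l:(0,\infty)\to\mathbb R$ satisfy $|l(s)-l(t)|\le|\log(s/t)|$, and put $h(t)=t\,l(|t|)$, $h(0)=0$. Then
$$|\Delta h(s,t)|\le2(|s|+|t|).\tag{12}$$
Indeed, let $R=|s|+|t|>0$. Subtracting the constant $l(R)$ from $l$ does not change $\Delta h$. After this subtraction, each of its three terms is at most $\max_{0<a\le R}a\log(R/a)\le R/2$ in absolute value.

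Apply (12) to the odd functions $h_n(t)=t\min\{\log^+|t|,n\}$. By (6) and (8), the sequence $\mathbb Eh_n(\xi(x))$ is bounded whenever $x\in Z$ and $\xi\in E^*$. Now choose $a\in E$ and $\xi\in E^*$ with $\xi(a)=1$, and a centered integrable $r\ge-1$ with $\mathbb E(r\log^+|r|)=\infty$. By monotone convergence, $\mathbb Eh_n(r)\to\infty$. Thus $ra\in X_0\setminus Z$ when $p=1$. □

*Remark 2* For $E=\mathbb R$, the equality $Z=X_0$ for $p>1$ and its failure for $p=1$ go back to Kwapień [14] and to Figiel and Kalton [8]; see also [4]. Whitmeyer [19] represents every centered real law by a single difference, using rotations related to the one in the case $p=\infty$ of Lemma 6. For finite-dimensional $E$ and $p=\infty$, a single difference is obtained in [3], with a bound given by the Steinitz constant of $E$, which grows with the dimension. Theorem 2 shows that, for seven differences and fixed $p>1$, the best bound has order $1+\kappa(E)$. It is therefore independent of the dimension for Euclidean and maximum norms.

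The open mapping argument in Lemma 8 is akin to the proof of Theorem 2 in [5]. Logarithmic estimates like (12) come from the work of Ribe [16] and Kalton [11, 12].

## 4 Topological Duality under the Algebraic Qualification

If $\xi$ is a discontinuous linear functional on $E$, then $x\mapsto\xi(\mathbb Ex)$ is law-invariant. So some information about $f$ on the constants is indispensable. We use the following condition:

(C) *Every affine minorant of the restriction $f|_E$ is continuous on $E$.*

It is automatic if $\dim E<\infty$. It also holds if $f|_E$ is finite and continuous at one point.

**Theorem 3** *Let $E$ be a nonzero Banach space, $1\le p\le\infty$ and $X=L^p(\Omega;E)$. The following assertions are equivalent.*

(i) *$p>1$ and $\kappa(E)<\infty$.*

(ii) *Every $x\in X_0$ is a finite sum of differences of identically distributed elements of $X$.*

(iii) *Every law-invariant convex $f:X\to\mathbb R$ satisfies $f(\mathbb Ex)\le f(x)$ for all $x\in X$.*

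(iv) *Every proper convex law-invariant $f$ satisfying (C) and (D) has $\operatorname{dom}f^\#\subseteq X^*$.*

(v) *Formula (1) holds whenever $f$ is as in (iv), $g$ is proper convex, and $\mathbb R_+(\operatorname{dom}f-\operatorname{dom}g)$ is a linear subspace.*

(vi) *Every law-invariant convex $f:X\to\mathbb R$ whose restriction to $E$ is continuous is continuous on $X$.*

*If $E$ has the bounded approximation property, they hold exactly when $p>1$ and $E$ is a K-space.*

*Proof* Theorem 2 gives (i)$\Leftrightarrow$(ii), and Corollary 1 gives (ii)$\Leftrightarrow$(iii).

Assume (ii), and let $f$ be as in (iv). By Theorem 1, each $\varphi\in\operatorname{dom}f^\#$ equals $x^*+\tau$, where $\tau$ vanishes on $Z=X_0$. Hence
$$\varphi(x)=\langle x^*,x-\mathbb Ex\rangle+\varphi(\mathbb Ex).$$
By (C), $\varphi|_E$ is continuous, and (iv) follows.

Lemma 1(b) gives (iv)$\Rightarrow$(v). A function as in (vi) satisfies (C) and (D). Under (iv), Lemma 1(a) shows that it is the pointwise maximum of continuous affine functions. It is thus a finite lower semicontinuous convex function on a Banach space, and so it is continuous. This proves (iv)$\Rightarrow$(vi).

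Finally, suppose that (ii) fails, and take $x_0\in X_0\setminus Z$. Since $X=X_0\oplus E$, there is $\tau\in X'$ that vanishes on $Z+E$ and satisfies $\tau(x_0)=1$. We have $\tau(Mx_0)=1$ for every average $M$. By Lemma 2, the law-invariant seminorm $f=|\tau|$ is discontinuous. It vanishes on $E$, so (vi) fails.

This $f$ satisfies (C) and (D). Every element of $\operatorname{dom}f^\#$ vanishes on $\ker\tau$ and hence is a multiple of $\tau$. Therefore $f^*$ is the indicator function of $\{0\}$. Let $g$ be the indicator function of $\{x_0\}$. Then $\operatorname{dom}f-\operatorname{dom}g=X$, whereas at $x^*=0$ the two sides of (1) are $-1$ and $0$. So (v) fails too.

The last assertion follows from fact a) in Section 1. □

The theorem also applies to problems whose decision variable ranges over an arbitrary set. The problem itself need not have any symmetry.

**Corollary 2** *Assume $p>1$ and $\kappa(E)<\infty$. Let $F:\mathcal S\times X\to\mathbb R\cup\{+\infty\}$ have a convex value function $v=\inf_sF(s,\cdot)$ such that $\mathbb R_+\operatorname{dom}v$ is a linear subspace. Suppose that*
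$$F(s_0,y)\le f(y_0+y)\quad\text{for all }y\in X,$$
*for some $s_0\in\mathcal S$, $y_0\in X$ and some proper convex law-invariant $f$ satisfying (C) and (D). Then*
$$\inf_{s\in\mathcal S}F(s,0)=\max_{y^*\in X^*}\ \inf_{s\in\mathcal S,\,y\in X}\big(F(s,y)-\langle y^*,y\rangle\big)\in[-\infty,+\infty).$$

*Proof* The inner infimum equals $-v^*(y^*)$ and is at most $v(0)$. If $v(0)=-\infty$, every $y^*$ is optimal. Otherwise, Lemma 1(c) gives $\psi\in X'$ with $-v^\#(\psi)=v(0)\in\mathbb R$. Then
$$\psi(y)\le v(y)-v(0)\le f(y_0+y)-v(0)$$
for all $y$. Thus $\psi\in\operatorname{dom}f^\#$, and $\psi$ is continuous by Theorem 3. □

For example, let $\mathcal S$ be a vector space without topology, $A:\mathcal S\to X$ a linear map, and $g$ a proper convex function on $\mathcal S$. Take $F(s,y)=f(As+y)+g(s)$, with $E$, $p$ and $f$ as in the corollary. Then the problem of minimizing $f(As)+g(s)$ has strong duality with a multiplier in $X^*$ as soon as $\mathbb R_+(\operatorname{dom}f-A(\operatorname{dom}g))$ is a linear subspace.

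*Example 1* Condition (D) cannot be omitted from (iv) or (v). Let $f$ be the indicator function of the subspace of simple random vectors. It is convex and law-invariant, and it satisfies (C). This subspace is not closed, so some discontinuous linear functional $g$ vanishes on it. Then $\operatorname{dom}f-\operatorname{dom}g=X$ and $(f+g)^*(0)=0$, but $g^*\equiv+\infty$.

When $\kappa(E)=\infty$ and $p>1$, Corollary 1 and Proposition 1 still identify the points at which Jensen's inequality holds for every real-valued law-invariant convex function. In the basic example the criterion is Shannon's entropy.

*Example 2* Let $E=\ell_1$ with unit vectors $e_j$, and let $p>1$. Let $J$ be a random positive integer with $P(J=j)=t_j>0$ for all $j$. We claim that $f(\mathbb Ee_J)\le f(e_J)$ holds for every law-invariant convex $f:X\to\mathbb R$ if and only if
$$H:=\sum_jt_j\log(1/t_j)<\infty.$$
Put $t=(t_j)_j=\mathbb Ee_J$ and $x=e_J-t$. We must decide when $x$ satisfies (7). For Borel $q\in\mathcal H$,
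$$\mathbb Eq(x)=\mathbb E\Delta q(e_J,-t)+\sum_jt_jq(e_j)-q(t).\tag{13}$$

Let $h(s)=s\log|s|$, and consider the truncations of Ribe's functional [16],
$$q_n(a)=\sum_{j\le n}h(a_j)-h\Big(\sum_{j\le n}a_j\Big).$$
They are continuous, belong to $\mathcal H$, and satisfy $\|\Delta q_n\|\le4$ by (12). Moreover, $q_n(e_j)=0$ and $-q_n(t)\to H$. If $H=\infty$, then (13) gives $\mathbb Eq_n(x)\to\infty$, which is incompatible with (7).

If $H<\infty$, Kraft's inequality provides a binary prefix code whose $j$th word has length $l_j=\lceil\log_2(1/t_j)\rceil$. For a binary word $w$, let $a_w$ be the sum of those $t_je_j$ whose codeword begins with $w$. Let $\mathcal W$ be the set of proper prefixes of codewords, including the empty word. Then $a_w=a_{w0}+a_{w1}$ for $w\in\mathcal W$, and
$$\sum_{w\in\mathcal W}(|a_{w0}|+|a_{w1}|)=\sum_jt_jl_j<\infty.$$
Expand $q(t)$ along the code tree. The remainder at depth $k$ is at most $\|q\|P(l_J>k)$ in absolute value, and so
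$$\sum_jt_jq(e_j)-q(t)=\sum_{w\in\mathcal W}\Delta q(-a_{w0},-a_{w1}).$$
Now (13) and Lemma 7 give (7).

*Remark 3* The Attouch–Brezis theorem [1] gives (1) when both functions are lower semicontinuous and $\mathbb R_+(\operatorname{dom}f-\operatorname{dom}g)$ is a closed subspace; see [20] for refinements. Corollary 2 of [15] dispenses with these topological requirements when one function is monotone and all positive linear functionals are continuous. Monotonicity is likewise the source of continuity in the theorem of Ruszczyński and Shapiro [17].

For law-invariant functions of real random variables, the regularity results of Jouini, Schachermayer and Touzi [10] and their successors [2, 6, 9] start from monotonicity or from some form of lower semicontinuity. The question whether a law-invariant linear functional depends only on the mean is studied for bounded functionals in [7]. Theorem 3 uses no order on $E$. Its geometric condition appears only in infinite dimensions, since finite-dimensional spaces are K-spaces.

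## 5 Conclusion

Luc and Volle [15] observed that an algebraic qualification can sometimes deliver topological duality on its own. For law-invariant convex functions satisfying (C) and (D), we have determined the Bochner spaces in which this always happens: those with $p>1$ and $\kappa(E)<\infty$. The deciding constant comes from the three-space problem for local convexity. For $p>1$ the answer is positive for random elements of a Hilbert space, of $c_0$ or of $C[0,1]$, and negative for random elements of $\ell_1$ or $L^1[0,1]$. We have not settled whether (D) can be weakened to the purely algebraic condition $X_0\subseteq\mathbb R_+(\operatorname{dom}f-\operatorname{dom}f)$.
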